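\documentclass[12pt,a4paper]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\fa}{\mathrm{fa}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Estimating Nonparanormal Causal Effects Efficiently:\\
The Exact Cost of Unknown Margins and When It Vanishes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a nonparanormal system each of $p$ variables is an unknown increasing transformation of a latent Gaussian variable, and causal effects on the observed scale depend on these transformations. We determine what it costs not to know them. For every nonsingular latent correlation matrix we derive an explicit semiparametric efficiency bound for the margins and, under tail and overlap conditions, for the interventional mean. If pairwise correlations stay away from $\pm1$, the bound for a margin falls to its parametric value exactly when the conditional variance of that latent variable given all others tends to zero. For graphs with bounded in-degree, and with edge weights and noise variances bounded away from zero, we attain the bound from $n$ observations whenever $\log p=o(n)$, given an adjustment set of bounded size. Suppose further that the transformation of the cause has H\"older smoothness $s+1>5/2$ and that $\log p=o(n^{1-3/(2s)})$. Then the causal effect itself, a derivative, is root-$n$ estimable once the number of children of the cause grows faster than $n^{3/(2s)}$, and this exponent is sharp. If the number of children of the response also diverges, our estimator is asymptotically equivalent to the Gaussian estimator computed from the correctly transformed data.
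\end{abstract}

\section{Introduction}

Predicting the result of an intervention from data on the undisturbed system is a central task in fields, such as genomics, where many variables can be measured and few can be manipulated. For large Gaussian systems, Maathuis et al.\ (2009) combined graph estimation with regression on the parents of the cause. Harris and Drton (2013) extended the first step to the nonparanormal, or Gaussian copula, model of Liu et al.\ (2009), and Nandy et al.\ (2017) estimated effects between its latent variables. Mahmoudi and Wit (2016) asked for the effect between the \emph{observed} variables. They showed that it is a function involving the margins of cause and response. They proposed a first order estimator, with a consistency argument for a normal response.

Their work raises the question of how much accuracy is lost by giving up the Gaussian assumption. For the latent correlations the answer is known. Klaassen and Wellner (1997), Hoff et al.\ (2014) and Segers et al.\ (2014) showed that unknown margins cost no more than unknown variances, and Zhao (2026) proved that normal scores reproduce the latent sample correlations in high dimensions. Less is known about the margins themselves. Chen et al.\ (2006) proved that sieve maximum likelihood estimates them efficiently in fixed dimension under smoothness conditions, with a bound given implicitly by an infinite-dimensional optimization problem. We know of no explicit form of this bound for the Gaussian copula, and of no estimator that attains it when the dimension grows.

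We provide both. The information about the transformations splits into the $p\times p$ matrices
\[
J_m=\Sigma^{-1}\circ\Sigma^{\circ m}+mI,\qquad m=2,3,\ldots,
\]
where $\Sigma$ is the latent correlation matrix and $\circ$ denotes entrywise products and powers. A dimension-free inequality for $J_m^{-1}$ shows when the cost of an unknown margin disappears. If the variable has no near duplicate, this happens exactly when the rest of the system predicts it with vanishing error. In a sparse causal graph, as defined by condition (G) below, this means that the variable has many children. For such graphs we attain the bound with $\log p=o(n)$ and no smoothness conditions.

These results contrast with what is known in larger models. In a nonparametric causal graph, variables that are not ancestors of the response carry no information about the interventional mean (Guo et al., 2023). Here they can remove the whole cost of the unknown transformations. Likewise, the derivative of the interventional mean is not a root-$n$ parameter in nonparametric models (see Zhang and Chen, 2025). Here, under the conditions of Theorem~\ref{thm:hub}, it is estimated with the parametric rate and the parametric variance. Chakraborty and Dunson (2026) study a related benefit of dimension for density estimation in factor models. In our setting each additional variable brings its own unknown transformation.

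Section~\ref{sec:setup} defines the causal effect and two reference estimators. Section~\ref{sec:bound} derives the efficiency bound and determines when it is parametric. Section~\ref{sec:est} constructs an efficient estimator, and Section~\ref{sec:hub} treats the derivative.

\section{Causal effects in nonparanormal causal graphs}\label{sec:setup}

We observe $n$ independent copies of $X=(X_1,\ldots,X_p)$, where $X_j=f_j(Z_j)$, each $f_j$ is strictly increasing and $Z\sim N(0,\Sigma)$. The correlation matrix $\Sigma=(\rho_{jk})$ has inverse $\Omega$. Write $F_j$ for the distribution function of $X_j$, put $g_j=\Phi^{-1}\circ F_j$, and let
\[
\sigma_j^2=\Var(Z_j\mid Z_k,\ k\ne j)=1/\Omega_{jj}.
\]
Throughout, $W$ is standard normal with density $\phi$, $\phi_\tau$ is the $N(0,\tau^2)$ density and $\Pn$ is the sample average. For random variables, $\|\cdot\|$ is the $L^2$ norm.

The cause is $X_1$ and the response is $Y=X_p$. Let $S\subset\{2,\ldots,p-1\}$ be a given adjustment set and let $\theta(x)=E\{E(Y\mid X_1=x,X_S)\}$. If $S$ is the parent set of $X_1$ in the causal graph, then $\theta(x)=E\{Y\mid \mathrm{do}(X_1=x)\}$. If the graph is known up to Markov equivalence, our results apply to each candidate parent set that meets the conditions below.

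Let $\beta$ be the coefficient of $Z_1$ in the regression of $Z_p$ on $(Z_1,Z_S)$. Put $z=g_1(x)$ and $\tau^2=\Var(Z_p-\beta Z_1)=1-2\beta\rho_{1p}+\beta^2$. The variable $Z_p-\beta Z_1$ is a linear function of $Z_S$ plus noise independent of $(Z_1,Z_S)$. Hence $\theta(x)=Ef_p(\beta z+\tau W)$. With
\begin{equation}\label{eq:Psi}
\Psi_k(\mu,\tau)=\partial_\mu^k\int\Big\{1(y\ge0)-\Phi\Big(\frac{g_p(y)-\mu}{\tau}\Big)\Big\}dy,\qquad k=0,1,
\end{equation}
the interventional mean and, for differentiable $g_1$, the causal effect of Mahmoudi and Wit (2016) are
\begin{equation}\label{eq:CE}
\theta(x)=\Psi_0(\beta z,\tau),\qquad \CE(x)=\theta'(x)=\beta\,g_1'(x)\,\Psi_1(\beta z,\tau).
\end{equation}

We use two conditions, with constants $0<\delta\le1/2$, $L\ge2$ and $d\ge1$.
\begin{itemize}
\item[(A)] $|S|\le d$, $|z|\le L$, $|f_p(t)|\le Le^{L|t|}$ for all $t$, and $\tau^2\le2-\delta$.
\item[(G)] For some directed acyclic graph, $Z_j=\sum_{k\in\pa(j)}w_{jk}Z_k+\varepsilon_j$ with independent $\varepsilon_j\sim N(0,\omega_j)$, where $|\pa(j)|\le d$, $\omega_j\ge\delta$, and $|w_{jk}|\ge\delta$ for $k\in\pa(j)$.
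\end{itemize}
The tail condition in (A) allows normal, exponential and log-normal responses. The bound on $\tau^2$ is an overlap condition: the intervention must not double the latent variance of the response. Condition (G) restricts neither the number $K_j$ of children of a node nor the condition number of $\Sigma$, and the graph need not be known. Every fixed nonsingular $\Sigma$ satisfies (G) for some $d$ and $\delta$, by regressing each variable on its predecessors.

Under (G), the variance of $Z_j$ given any set of earlier variables is at least $\delta$. So $1-\rho_{jk}^2\ge\delta$ for $j\ne k$, and a principal minor of order $k$ is at least $\delta^k$. Principal submatrices of order at most $d+2$ therefore have eigenvalues at least $\lambda=\lambda(d,\delta)>0$. In particular the $w_{jk}$ and $\beta$ are bounded, and $\tau^2\ge1-\rho_{1p}^2\ge\delta$. Constants $c,C$ never depend on $n$ or $p$. The symbols $o_P$ and $O_P$ are uniform over the systems that satisfy the stated conditions.

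Let $H_m$ be the orthonormal Hermite polynomials. They satisfy
\[
H_{m+1}'=\sqrt{m+1}\,H_m,\qquad tH_m-H_m'=\sqrt{m+1}\,H_{m+1},\qquad tH_m'-H_m''=mH_m,
\]
and $E\{H_m(Z_j)\mid Z_k\}=\rho_{jk}^mH_m(Z_k)$. The $m$th \emph{chaos} consists of the polynomials in $Z$ of degree $m$ that are orthogonal to all polynomials of lower degree. Define
\[
U_{jm}=\frac{H_{m+1}(Z_j)}{\sqrt{m+1}},\qquad
B_{km}=\partial_\mu^k\int\phi_\tau\{g_p(y)-\mu\}H_m\{g_p(y)\}\,dy\,\Big|_{\mu=\beta z},
\]
where the integrand is zero if $g_p(y)=\pm\infty$, and let $U_m=(U_{1m},\ldots,U_{pm})^T$.

The normal score of an observation of rank $r$ is $\Phi^{-1}\{r/(n+1)\}$. Let $\hat Z_j$ denote the scores of variable $j$ and $\hat\Sigma$ their correlation matrix. Let $\hat\Sigma^{\rm or}$ be the Pearson correlation matrix of the latent sample. Zhao (2026, Theorem 2.1, Corollaries 2.4 and 2.8) proves bounds which give, uniformly in $\Sigma$,
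\begin{gather}
\|\hat\Sigma-\hat\Sigma^{\rm or}\|_{\max}=O_P\{\log(np)/n\},\qquad
\|\hat\Sigma-\Sigma\|_{\max}=O_P\{(\log p/n)^{1/2}\},\label{eq:zhao1}\\
\sup_{\|v\|_1\le1}\big|(v^T\hat\Sigma v)^{1/2}-(v^T\Sigma v)^{1/2}\big|=O_P[\{\log(np)/n\}^{1/2}].\label{eq:zhao2}
\end{gather}
We compute $\hat\beta$ and $\hat\tau$ from the block of $\hat\Sigma$ indexed by $\{1,p\}\cup S$. By (\ref{eq:zhao1}) applied to this block alone, they differ from their Pearson versions by $o_P(n^{-1/2})$.

The \emph{plug-in estimators} use the empirical distribution functions $\hat F_j$. Put $\tilde g_j=\Phi^{-1}\{(1+n\hat F_j)/(n+2)\}$. Define $\tilde\Psi_k$ and $\tilde B_{km}$ by replacing $g_p$ with $\Phi^{-1}\circ\hat F_p$, and evaluate $\tilde B_{km}$ at $(\hat\beta\tilde g_1(x),\hat\tau)$. The following expansion is proved in the Appendix.

\begin{proposition}\label{prop:plug}
Assume (A) and (G), and let $(\hat\mu,\hat\tau)=(\beta z,\tau)+O_P(n^{-1/2})$. Then, for $k=0,1$,
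\begin{align}
\tilde g_1(x)-z&=-\Pn\sum_{m\ge0}H_m(z)U_{1m}+o_P(n^{-1/2}),\label{eq:plug1}\\
\tilde\Psi_k(\hat\mu,\hat\tau)-\Psi_k(\hat\mu,\hat\tau)&=\Pn\sum_{m\ge0}B_{km}U_{pm}+o_P(n^{-1/2}).\label{eq:plug2}
\end{align}
Both series are bounded and convergent in $L^2$, uniformly over the systems. Each $\tilde B_{km}$ is consistent, and $\Psi_k$ has bounded first and second derivatives near $(\beta z,\tau)$.
\end{proposition}

By the delta method, $\tilde\Psi_0(\hat\beta\tilde g_1(x),\hat\tau)$ estimates $\theta(x)$ with influence function
\begin{equation}\label{eq:zeta}
\zeta=\zeta_0+\sum_{m\ge2}\alpha_m^TU_m,\qquad
\alpha_m=-\beta\Psi_1(\beta z,\tau)H_m(z)\,e_1+B_{0m}\,e_p.
\end{equation}
Here the $e_j$ are the coordinate vectors. The quadratic polynomial $\zeta_0$ collects the terms $m=0,1$ and the contributions of $\hat\beta$ and $\hat\tau$.

Our benchmark is an \emph{oracle} who knows every $g_j$ up to an affine map, for instance that the data are log-normal. The oracle has Gaussian data with unknown mean and covariance. It inserts $\hat\Sigma^{\rm or}$ and $(g_j-\bar Z_j)/\mathrm{sd}_j$ into (\ref{eq:Psi}) and (\ref{eq:CE}), where $\bar Z_j$ and $\mathrm{sd}_j$ are the latent sample mean and standard deviation. To first order this changes $g_j$ by $-\Pn U_{j0}-g_j\Pn U_{j1}$. So, by the delta method, the oracle satisfies (\ref{eq:plug1}) and (\ref{eq:plug2}) with only the terms $m=0,1$. Its asymptotic variance for $\theta(x)$ is $V_0=\|\zeta_0\|^2$.

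\section{Efficiency bound for nonparanormal graphical models}\label{sec:bound}

Efficiency refers to the model in which $\Sigma$ and all margins are unrestricted, in the sense of van der Vaart (1998, Chapter 25).

\subsection{General expression of the bound}

Define $\ell_m=(\ell_{1m},\ldots,\ell_{pm})^T$ and, for $m\ge2$, the variables $\Gamma_{jk}=\Gamma_{jk}^{(m)}$ by
\begin{align*}
\ell_{jm}&=H_m(Z_j)(\Omega Z)_j-H_m'(Z_j),\\
\Gamma_{jk}&=H_m(Z_j)Z_k-\rho_{jk}H_m'(Z_j)-m\rho_{jk}U_{jm}-\rho_{jk}^mU_{km}.
\end{align*}
The $\ell_{jm}$ will be scores for the transformations, and the $\Gamma_{jk}$ will be influence functions of rank statistics. The matrix $J_m=\Omega\circ\Sigma^{\circ m}+mI$ is positive definite by the Schur product theorem.

\begin{theorem}\label{thm:bound}
Let $\Sigma$ be any nonsingular correlation matrix. Under (A), the efficient influence function and the efficiency bound for $\theta(x)$ are
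\begin{equation}\label{eq:V}
\zeta_{\rm eff}=\zeta_0+\sum_{m\ge2}\alpha_m^TJ_m^{-1}\ell_m,\qquad
V=V_0+\sum_{m\ge2}\alpha_m^TJ_m^{-1}\alpha_m.
\end{equation}
For any margin and any $x$ with $z=g_i(x)$ finite, the efficiency bound for $F_i(x)$ is
\begin{equation}\label{eq:VF}
\phi(z)^2\Big\{1+\frac{z^2}{2}+\sum_{m\ge2}H_m(z)^2(J_m^{-1})_{ii}\Big\}.
\end{equation}
The first two terms of (\ref{eq:VF}) form the oracle variance.
\end{theorem}

\begin{proof}
We find the tangent space, compute its inner products, and project $\zeta$ onto it.

The tangent space is generated by smooth paths in $\Sigma$ and by the paths $g_j-t\kappa\circ g_j$, with $\kappa$ smooth and compactly supported. The latter have scores $\ell_j[\kappa]=\kappa(Z_j)(\Omega Z)_j-\kappa'(Z_j)$. For smooth $G$ of polynomial growth, Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
E\{\ell_j[\kappa]G(Z)\}=E\{\kappa(Z_j)\partial_jG(Z)\},\qquad
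\|\ell_j[\kappa]\|^2=\Omega_{jj}E\kappa(W)^2+E\kappa'(W)^2.
\end{equation}
Polynomials and compactly supported smooth functions are both dense in the Gaussian Sobolev space. Hence these scores have the same closed span as the $\ell_{jm}$, $m\ge0$.

Write a linear form in $Z$ as $R=bZ_j+R'$, with $R'$ independent of $Z_j$. Then
\[
H_m(Z_j)R-bH_m'(Z_j)=b\sqrt{m+1}\,H_{m+1}(Z_j)+H_m(Z_j)R'.
\]
So $\ell_{jm}$ and $\Gamma_{jk}$ lie in chaos $m+1$. The $\ell_{j0}$ span the first chaos. The $\ell_{j1}$ are scale scores, and together with the correlation scores they span the second chaos. The tangent space is therefore the orthogonal sum of the first two chaoses and the spans of $\ell_2,\ell_3,\ldots$.

Fix $m\ge2$. We have $\Gamma_{jj}=0$, and for $j\ne k$,
\[
\partial_k\Gamma_{jk}=H_m(Z_j)-\rho_{jk}^mH_m(Z_k),\qquad
\partial_j\Gamma_{jk}=H_m'(Z_j)(Z_k-\rho_{jk}Z_j).
\]
These have mean zero given $Z_k$ and given $Z_j$, respectively. By (\ref{eq:ibp}), every $\Gamma_{jk}$ is orthogonal to $\ell_m$, and $E\,U_m\ell_m^T=I$. Since $\sum_k\Omega_{jk}\rho_{jk}=1$, the definitions give
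\begin{equation}\label{eq:key}
\sum_k\Omega_{jk}\Gamma_{jk}=(\ell_m-J_mU_m)_j.
\end{equation}
Taking inner products with $\ell_m$ yields $E\,\ell_m\ell_m^T=J_m$. Thus the projection of $U_m$ onto the tangent space is $J_m^{-1}\ell_m$.

Finally, $\zeta$ is a gradient of $\theta(x)$. Its correlation part combines the usual gradients $Z_jZ_k-\rho_{jk}(Z_j^2+Z_k^2)/2$, which are orthogonal to all $\ell_i[\kappa]$ by (\ref{eq:ibp}). Its other two parts are the gradients with respect to $F_1$ and $F_p$, written out in the Appendix. Projecting (\ref{eq:zeta}) gives (\ref{eq:V}). Projecting $1(Z_i\le z)-\Phi(z)=-\phi(z)\sum_{m\ge0}H_m(z)U_{im}$ gives (\ref{eq:VF}).
\end{proof}

We call $V-V_0$ the cost of the unknown margins. Smooth restrictions on $\Sigma$, such as those of a known graph, affect only the second chaos. They lower $V$ and $V_0$ equally and leave this cost unchanged.

\subsection{When the cost vanishes}

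The next inequality holds in every dimension and requires no sparsity.

\begin{theorem}\label{thm:vanish}
Suppose that $1-\rho_{ik}^2\ge\delta$ for all $k\ne i$. There is $c_\delta>0$, depending only on $\delta$, such that for all $m\ge2$,
\[
\max\{m+1,\ c_\delta\log\sigma_i^{-2}\}\ \le\ \frac1{(J_m^{-1})_{ii}}\ \le\ m+\sigma_i^{-2}.
\]
\end{theorem}

\begin{proof}
The middle term is the minimum of $Q=a^TJ_ma$ over vectors with $a_i=1$. Taking $a=e_i$ gives the upper bound. Also $(J_m^{-1})_{ii}$ is the variance of a projection of $U_{im}$, so it is at most $1/(m+1)$. It remains to prove $Q\ge c_\delta\log\sigma_i^{-2}$, and we may assume $\sigma_i^2\le1/2$. We turn $a$ into a random operator and use a determinant argument of the kind that underlies the resolvent inequality of Carleman (1921).

Choose a basis $u_1,\ldots,u_p$ of $\mathbb R^p$ with Gram matrix $\Sigma$. Let $\xi$ be $u_i$ plus a standard Gaussian vector in $u_i^\perp$, so that $E\xi\xi^T=I$. Define a linear map $A$ by
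\[
Au_k=\lambda_ku_k,\qquad\lambda_k=a_k\rho_{ik}^{m-2}\langle\xi,u_k\rangle,
\]
with $0^0=1$. Then $\lambda_i=1$. The Frobenius norm satisfies $\|A\|_F^2=\sum_{j,k}\lambda_j\lambda_k\rho_{jk}\Omega_{jk}$, and so
\begin{equation}\label{eq:frob}
E\|A\|_F^2=\sum_{j,k}a_ja_k\Omega_{jk}\rho_{jk}^2(\rho_{ij}\rho_{ik})^{m-2}\le a^T(\Omega\circ\Sigma^{\circ m})a\le Q.
\end{equation}
Here we used the Schur product theorem and $(\rho_{ij}\rho_{ik})_{j,k}\preceq\Sigma$.

The space $\mathcal V=\mathrm{span}(u_k:k\ne i)$ is invariant under $A$. Let $\varsigma_l$ be the singular values of $I-A$ on $\mathcal V$. Computing a trace and a determinant gives
\begin{equation}\label{eq:det}
\sum_l(\varsigma_l^2-1-\log\varsigma_l^2)=\|A|_{\mathcal V}\|_F^2+2\sum_{k\ne i}(-\lambda_k-\log|1-\lambda_k|).
\end{equation}
For real $t$,
\[
-t-\log|1-t|\le5t^2+1(|1-t|<1/2)\log\frac1{|1-t|}.
\]
For $k\ne i$, the density $q$ of $\langle\xi,u_k\rangle\sim N(\rho_{ik},1-\rho_{ik}^2)$ satisfies $|t|^3q(t)\le C_\delta$. So either $\lambda_k=0$, or its density on $[1/2,3/2]$ is at most $8C_\delta a_k^2$. Moreover $E\lambda_k^2\le a_k^2$ and $\sum_ka_k^2\le Q$. Hence the right side of (\ref{eq:det}) has mean at most $C_\delta'Q$. Every term on the left is nonnegative, so
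\begin{equation}\label{eq:smin}
-E\log\varsigma_{\min}^2\le1+C_\delta'Q.
\end{equation}

Now write $u_i=y+r$ with $y\in\mathcal V$ and $r\perp\mathcal V$. Then $|r|=\sigma_i$ and $|y|^2\ge1/2$. Since $Au_i=u_i$, we have $(I-A)y=-(I-A)r$, and therefore $\varsigma_{\min}^2\le2\sigma_i^2(1+\|A\|_F)^2$. Together with (\ref{eq:frob}) and (\ref{eq:smin}), this gives
\[
\log\sigma_i^{-2}\le1+\log2+2\sqrt Q+C_\delta'Q.
\]
As $Q\ge2$, the result follows.
\end{proof}

\begin{corollary}\label{cor:iff}
Consider a sequence of systems of arbitrary dimensions in which $1-\rho_{jk}^2\ge\delta$ for $j\ne k$.
\begin{enumerate}
\item[(i)] For fixed $z$, the bound (\ref{eq:VF}) tends to the oracle variance if and only if $\sigma_i\to0$.
\item[(ii)] Let the law of $(X_1,X_S,Y)$ be fixed, with (A) and $\beta\ne0$. If $\sigma_1,\sigma_p\to0$, then $V\to V_0$. Conversely, $V\to V_0$ implies $\sigma_1\to0$, and it implies $\sigma_p\to0$ unless $B_{0m}=0$ for all $m\ge2$.
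\end{enumerate}
\end{corollary}

\begin{proof}
For $i\in\{1,p\}$, the Cauchy--Schwarz inequality gives
\[
\frac{(\alpha_m)_i^2}{m+\sigma_i^{-2}}\le\alpha_m^TJ_m^{-1}\alpha_m\le2\sum_{j\in\{1,p\}}(\alpha_m)_j^2(J_m^{-1})_{jj}.
\]
The series $\sum_m|\alpha_m|^2/(m+1)$ and $\sum_mH_m(z)^2/(m+1)$ converge. Sufficiency in both parts follows from Theorem~\ref{thm:vanish} and dominated convergence. For necessity, note that $\Psi_1>0$ and that $H_2$ and $H_3$ have no common zero.
\end{proof}

The condition on the correlations cannot be dropped. For $p=2$, the eigenvalues of $J_m$ are $m+(1\pm\rho^{m+1})/(1-\rho^2)$. As $\rho\to1$ we have $\sigma_1\to0$, but $(J_m^{-1})_{11}\to1/(3m+1)$.

\subsection{Special case: sparse causal graphs}

Under (G), the cost is governed by the number of children. Put $N_k=1+K_k$ and $N=\mathrm{diag}(N_1,\ldots,N_p)$. The \emph{family} of $j$ is $\fa(j)=\{j\}\cup\pa(j)$, so node $k$ belongs to $N_k$ families. Let $v^j$ be the vector, supported on $\fa(j)$, for which $(v^j)^TZ=\varepsilon_j$.

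\begin{proposition}\label{prop:dag}
Under (G) there are $c,C>0$, depending only on $d$ and $\delta$, such that
\[
c(N+mI)\preceq J_m\preceq C(N+mI),\qquad\sum_l|\Omega_{kl}|\le CN_k.
\]
In particular, $(J_m^{-1})_{kk}$ is of exact order $1/(m+K_k)$ for $m\ge2$.
\end{proposition}

\begin{proof}
We have $\Omega=\sum_jv^j(v^j)^T/\omega_j$, where $\delta\le\omega_j\le1$ and the nonzero entries of $v^j$ have absolute values in $[\delta,C]$. This gives the second claim, and also
\[
a^T(\Omega\circ\Sigma^{\circ m})a=\sum_j\omega_j^{-1}(a\circ v^j)^T\Sigma^{\circ m}(a\circ v^j).
\]
By the Schur product theorem, the block of $\Sigma^{\circ m}$ on a family has its eigenvalues in $[\lambda,d+1]$. So the sum lies between constant multiples of $\sum_kN_ka_k^2$.
\end{proof}

\section{An efficient nonparanormal estimator}\label{sec:est}

The plug-in estimator contains $\Pn U_{im}$ where an efficient estimator has $\Pn(J_m^{-1}\ell_m)_i$. We estimate the difference from the ranks and subtract it. This avoids estimating $\Omega$ or inverting $J_m$.

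\subsection{Corrected estimator}

Let $p=p_n\ge2$ satisfy $\log p=o(n)$. Put $n_0=\lceil(n\log p)^{1/2}\rceil$ and $\Lambda_n=(n/\log p)^{1/10}$. For a node $i$, an order $m\ge2$ and an array $c=(c_{jk})$, write $c\cdot\Gamma=\sum_{j,k}c_{jk}\Gamma_{jk}$ and
\[
Q_{im}(c;\Sigma)=E_\Sigma(U_{im}-c\cdot\Gamma)^2.
\]
This is a convex quadratic in $c$. Its coefficients are Gaussian moments, each a fixed polynomial in at most six correlations.

Compute the normal-score correlation matrix $\hat\Sigma_0$ from the first $n_0$ observations. Let $\hat c$ minimize $Q_{im}(c;\hat\Sigma_0)$ subject to $\|c\|_1=\sum|c_{jk}|\le\Lambda_n$. Rank the other $n-n_0$ observations among themselves, let $\mathbb P'$ be the average over them, and put
\[
T_{im}=\sum_{j,k}\hat c_{jk}\,\mathbb P'\{H_m(\hat Z_j)\hat Z_k\}.
\]
The rank statistics act as control variates. In Monte Carlo integration, control variates have been selected with an $\ell_1$ penalty by Leluc et al.\ (2021). Given a truncation level $M$, our estimators are
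\[
\hat g_1(x)=\tilde g_1(x)+\sum_{m=2}^MH_m\{\tilde g_1(x)\}T_{1m},\qquad
\hat\Psi_k=\tilde\Psi_k-\sum_{m=2}^M\tilde B_{km}T_{pm},
\]
and $\hat\theta(x)=\hat\Psi_0(\hat\beta\hat g_1(x),\hat\tau)$.

\subsection{Efficiency}

We first show that the rank statistics have influence functions $\Gamma_{jk}$. We then show that arrays of bounded $\ell_1$ norm suffice, however large the graph is. Write $\bar u=\min(u,1-u)$.

\begin{proposition}\label{prop:g}
Let $\Delta_j(t)=\tilde g_j\{f_j(t)\}-t$ and $u=\Phi(t)$. Then $E\Delta_j(t)^2\le C/(n\bar u)$. Moreover,
\[
E\int|\Delta_j|\phi\le Cn^{-1/2},\qquad E\int\Delta_j^2\phi\le C(\log n)/n.
\]
\end{proposition}

\begin{proof}
We have $\Delta_j(t)=\Phi^{-1}(R)-\Phi^{-1}(u)$, where $(n+2)R-1$ is binomial$(n,u)$. Thus $ER^{-1}\le(n+2)/\{(n+1)u\}$, and
\[
E(\log R-\log u)^2\le E\frac{(R-u)^2}{Ru}=\frac{ER}{u}-2+uER^{-1}\le\frac1{(n+2)u}.
\]
The same holds for $1-R$ and $1-u$. Since $\Phi^{-1}(u)$ is a Lipschitz function of $\log\{u/(1-u)\}$, the first bound follows. Integrating its square root gives the second. For the third, use the first where $\bar u\ge1/n$, and $\Delta_j(t)^2\le2t^2+C\log n$ elsewhere.
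\end{proof}

The next expansion is of the type studied by Ruymgaart et al.\ (1972). We need it in mean and uniformly in the correlation. The proof adapts the conditioning argument that Zhao (2026) uses for $m=1$.

\begin{proposition}\label{prop:rank}
For each $m\ge2$ there is a constant $C_m$ such that, for every $\rho_{jk}\in[-1,1]$,
\[
E\big|\Pn\{H_m(\hat Z_j)\hat Z_k\}-\Pn\Gamma_{jk}\big|\le C_m(\log n)^{C_m}/n.
\]
\end{proposition}

\begin{proof}
Let $\xi,\eta\in\mathbb R^n$ be the two latent columns, $\hat\xi,\hat\eta$ their scores, and $\rho=\rho_{jk}$. Write $\approx$ if the mean absolute difference is at most a constant times a power of $\log n$.

The score of an observation is the value at that observation of $\tilde g_j$, computed from the other $n-1$. So $E|\hat\xi-\xi|^2\le C\log n$ by Proposition~\ref{prop:g}. The norm $|\hat\xi-\xi|$ is the distance from $\xi$ to the set of permutations of a fixed vector, so it is $1$-Lipschitz in $\xi$. By Gaussian concentration each of its $L^q$ norms is $O(\sqrt{\log n})$. The same is true of $\max_r(|\xi_r|+|\hat\xi_r|)$. All second order Taylor remainders below are therefore $\approx0$.

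Let $P$ be a polynomial with $EP(W)=0$. Then $\sum_rP(\hat\xi_r)$ is $n+1$ times a deterministic Riemann sum for $\int_0^1P\circ\Phi^{-1}=0$. The supremum and variation of $P\circ\Phi^{-1}$ on $[1/(n+1),n/(n+1)]$ are bounded by a power of $\log n$, as is $n+1$ times the integral over the two tails. Hence $\sum_rP(\hat\xi_r)\approx0$, and Taylor's formula gives
\begin{equation}\label{eq:star}
\sum_rP'(\xi_r)(\hat\xi_r-\xi_r)\approx-\sum_rP(\xi_r).
\end{equation}
Taylor's formula also gives
\[
\sum_rH_m(\hat\xi_r)\hat\eta_r\approx\sum_rH_m(\xi_r)\eta_r+\sum_rH_m'(\xi_r)\eta_r(\hat\xi_r-\xi_r)+\sum_rH_m(\xi_r)(\hat\eta_r-\eta_r).
\]
In the second sum, replace $\eta_r$ by $\rho\xi_r$. Given $\xi$, the error is a sum of independent centred terms with total variance at most $\max_rH_m'(\xi_r)^2|\hat\xi-\xi|^2$, so it is $\approx0$. Conditioning on $\eta$ in the same way, replace $H_m(\xi_r)$ by $\rho^mH_m(\eta_r)$ in the third sum. Now apply (\ref{eq:star}) to the second sum with $P=mH_{m+1}/\sqrt{m+1}+H_m'$, for which $P'(t)=tH_m'(t)$. Apply it to the third with $P=H_{m+1}/\sqrt{m+1}$. The result is $n\Pn\Gamma_{jk}$.
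\end{proof}

\begin{proposition}\label{prop:approx}
For $m\ge2$ and $\epsilon>0$ there is $\Lambda=\Lambda(m,\epsilon,d,\delta)$ with the following property. In every system satisfying (G), and for every $i$, some array with $\|c\|_1\le\Lambda$ satisfies
\[
\|U_{im}-(J_m^{-1}\ell_m)_i-c\cdot\Gamma\|\le\epsilon.
\]
\end{proposition}

\begin{proof}
We drop the subscript $m$ from $J$, $U$ and $\ell$, and let constants depend on $m$. We solve $Ja=e_i$ approximately and then remove the residual family by family.

By Proposition~\ref{prop:dag}, $c_0N\preceq J\preceq C_0N$, and the columns of $JN^{-1}$ have bounded $\ell_1$ norm. For an integer $T\ge1$, put
\[
r^{(t)}=(I-JN^{-1}/C_0)^te_i,\qquad a=C_0^{-1}N^{-1}\sum_{0\le t<T}r^{(t)},\qquad r=r^{(T)}.
\]
Then $e_i=Ja+r$ and $\|r\|_1+\|Na\|_1\le C^T$. Also $r^TN^{-1}r\le\vartheta^{2T}$, where $\vartheta=1-c_0/C_0<1$. By (\ref{eq:key}),
\begin{equation}\label{eq:three}
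U_i-(J^{-1}\ell)_i=-\sum_{j,k}a_j\Omega_{jk}\Gamma_{jk}-r^TJ^{-1}\ell+r^TU.
\end{equation}
The array in the first term has $\ell_1$ norm at most $C\|Na\|_1$. The second term has variance $r^TJ^{-1}r\le C\vartheta^{2T}$. The third needs a further step, because the eigenvalues of $\Sigma$ are not bounded.

For a polynomial $G$ in $\varepsilon$, put $\dv_jG=\varepsilon_jG-\omega_j\,\partial G/\partial\varepsilon_j$. If $l\in\fa(j)$, then $E(Z_l\varepsilon_j)=\omega_j1(l=j)$, and so
\begin{equation}\label{eq:local}
\sum_{l'}v^j_{l'}\Gamma_{ll'}=\dv_jH_m(Z_l)-m\omega_j1(l=j)U_j-\sum_{l'}v^j_{l'}\rho_{ll'}^mU_{l'}.
\end{equation}
For $k\in\fa(j)$, let $y\in\mathbb R^{\fa(j)}$ solve
\[
(\Sigma_{\fa(j)}^{\circ m}+m\omega_je_je_j^T)\,y=e_k/v^j_k.
\]
Then $|y|\le1/(\lambda\delta)$. Multiply (\ref{eq:local}) by $y_l$ and sum over $l$. Since $v_j^j=1$, we obtain
\[
U_k=\dv_jG_{jk}-\sum_{l,l'}y_lv^j_{l'}\Gamma_{ll'},\qquad G_{jk}=\sum_ly_lH_m(Z_l),\qquad\|G_{jk}\|\le C.
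\]
Average this identity over the $N_k$ families that contain $k$, multiply by $r_k$, and sum. This gives
\[
r^TU=\sum_j\dv_jG_j+c'\cdot\Gamma,\qquad G_j=\sum_{k\in\fa(j)}\frac{r_k}{N_k}G_{jk},\qquad\|c'\|_1\le C\|r\|_1.
\]
The divergence of a vector field $G$ of independent standard normal variables has second moment at most $E|G|^2+E\|\nabla G\|_F^2$ (Nualart, 2006, Section 1.3). For components in chaos $m$ this equals $(m+1)E|G|^2$. Hence
\[
\Big\|\sum_j\dv_jG_j\Big\|^2\le(m+1)\sum_j\omega_j\|G_j\|^2\le C\sum_j\sum_{k\in\fa(j)}\frac{r_k^2}{N_k^2}=C\,r^TN^{-1}r\le C\vartheta^{2T}.
\]
Insert this into (\ref{eq:three}) and take $T$ large.
\end{proof}

\begin{theorem}\label{thm:eff}
Let $\log p_n=o(n)$. There is a sequence $M=M_n\to\infty$, depending only on $(p_n)$, such that uniformly over the systems satisfying (A) and (G),
\[
\hat\theta(x)-\theta(x)=\Pn\zeta_{\rm eff}+o_P(n^{-1/2}).
\]
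Likewise, $\hat g_1$ and $\hat\Psi_k$ satisfy (\ref{eq:plug1}) and (\ref{eq:plug2}) with $U_m$ replaced by $J_m^{-1}\ell_m$ for all $m\ge2$. Along any sequence of such systems with $V\to V_\infty$, we have $\sqrt n\{\hat\theta(x)-\theta(x)\}\to N(0,V_\infty)$ in distribution.
\end{theorem}

\begin{proof}
Fix $i$ and $m$, and put $R_{im}=U_{im}-(J_m^{-1}\ell_m)_i$. Both $R_{im}$ and the $\Gamma_{jk}$ are orthogonal to $\ell_m$, so
\[
Q_{im}(c;\Sigma)=(J_m^{-1})_{ii}+\|R_{im}-c\cdot\Gamma\|^2.
\]
By (\ref{eq:zhao1}), uniformly over $\|c\|_1\le\Lambda_n$,
\[
|Q_{im}(c;\hat\Sigma_0)-Q_{im}(c;\Sigma)|\le C(1+\Lambda_n)^2\|\hat\Sigma_0-\Sigma\|_{\max}=O_P\{(\log p/n)^{1/20}\}.
\]
As $\Lambda_n\to\infty$, Proposition~\ref{prop:approx} shows that $\|R_{im}-\hat c\cdot\Gamma\|=o_P(1)$, the norm being taken with $\hat c$ held fixed.

Condition on the first $n_0$ observations. By Proposition~\ref{prop:rank}, $T_{im}-\mathbb P'(\hat c\cdot\Gamma)$ has mean absolute value $O\{\Lambda_n(\log n)^{C_m}/n\}=o(n^{-1/2})$. By Chebyshev's inequality, $\mathbb P'(\hat c\cdot\Gamma-R_{im})=o_P(n^{-1/2})$. Since $n_0=o(n)$, the variance of $(\mathbb P'-\Pn)R_{im}$ is $o(1/n)$. Therefore
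\[
T_{im}=\Pn R_{im}+o_P(n^{-1/2}).
\]

For fixed $M$, Proposition~\ref{prop:plug} now gives the stated expansions of $\hat g_1$ and $\hat\Psi_k$, with the replacement made for $2\le m\le M$. This is true in particular over the class with $d=L=1/\delta=M$. A diagonal argument gives $M_n\to\infty$ along which the remainders are still $o_P(n^{-1/2})$ over each fixed class. Making the replacement for $m>M_n$ as well costs $o_P(n^{-1/2})$. Indeed, the $R_{im}$ are orthogonal for different $m$, $\|R_{im}\|\le\|U_{im}\|$, and the series in Proposition~\ref{prop:plug} converge uniformly. The delta method gives the expansion of $\hat\theta(x)$.

Finally, $\zeta_{\rm eff}$ is uniformly close in $L^2$ to a Gaussian polynomial of bounded degree and variance. Such a polynomial has a bounded fourth moment by hypercontractivity, so Lyapunov's theorem gives the normal limit.
\end{proof}

\section{The causal effect of a hub}\label{sec:hub}

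The causal effect (\ref{eq:CE}) also contains $g_1'(x)$, which Mahmoudi and Wit (2016) estimate by smoothing the margin of the cause. We estimate it from the rest of the system. We need the following condition on the cause alone.
\begin{itemize}
\item[(S)] On $[x-1,x+1]$ we have $g_1'\ge\delta$, the derivatives of $g_1$ of orders $0,\ldots,\lceil s\rceil$ are bounded by $L$, and the last of them is H\"older of order $s+1-\lceil s\rceil$ with constant $L$.
\end{itemize}

Let $k_n$ be a lower bound for $K_1$. Put $\nu_n^2=1/k_n+\log(np)/n$ and $h=(\nu_n^2/n)^{1/(2s+3)}$. The average $v^*$ of $v^j/v^j_1$ over the children $j$ of node 1 satisfies
\begin{equation}\label{eq:vstar}
v_1^*=1,\qquad\|v^*\|_1\le C_1(d,\delta),\qquad(v^*)^T\Sigma v^*\le1/(\delta^2K_1).
\end{equation}
Split the sample into thirds. On the first, minimize $v^T\hat\Sigma v$ subject to $v_1=1$ and $\|v\|_1\le C_1$, obtaining $\hat v$. On the second, compute the $\tilde g_j$. On the third, regress
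\[
Z^\dagger=-\sum_{j\ne1}\hat v_j\,\tilde g_j(X_j)
\]
on $X_1$, by least squares polynomials of degree $\lceil s\rceil$ in windows of half-width $h$. This resembles one step of the alternating conditional expectations of Breiman and Friedman (1985). Let $\hat R$ and $\hat R'$ be the fitted level and slope. For $0<b\le1/2$, and with $\hat g_1$ and $\hat\Psi_1$ computed from the full sample, put
\[
\widehat{g_1'}(x)=\hat R'(x)\,\frac{\hat g_1(x+b)-\hat g_1(x)}{\hat R(x+b)-\hat R(x)},\qquad
\widehat{\CE}(x)=\hat\beta\,\widehat{g_1'}(x)\,\hat\Psi_1(\hat\beta\hat g_1(x),\hat\tau).
\]
The regression supplies the local shape of $g_1$, and the efficient estimator supplies its scale. Let $\CE^{\rm or}(x)$ be the oracle estimator of Section~\ref{sec:setup}.

\begin{theorem}\label{thm:hub}
Let $s>3/2$, $\log p_n=o(n^{1-3/(2s)})$ and $k_n/n^{3/(2s)}\to\infty$. There is a sequence $b=b_n\to0$ such that, uniformly over the systems satisfying (A), (G), (S) and $K_1\ge k_n$,
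\[
\widehat{\CE}(x)=\CE^{\rm or}(x)+\beta g_1'(x)\,\Pn\sum_{m\ge2}B_{1m}(J_m^{-1}\ell_m)_p+o_P(n^{-1/2}).
\]
In particular, $\widehat{\CE}(x)-\CE(x)=O_P(n^{-1/2})$. If also $K_p\to\infty$, at any speed, then
\[
\sqrt n\,\{\widehat{\CE}(x)-\CE^{\rm or}(x)\}\stackrel{P}{\longrightarrow}0.
\]
\end{theorem}

\begin{proof}
We describe the regression problem, bound the error of the fit, and then combine the fit with Theorem~\ref{thm:eff}. The assumptions give $\nu_n^2=o(n^{-3/(2s)})$, so $h^s=o(n^{-1/2})$. Also $nh\to\infty$.

By (\ref{eq:zhao2}) and (\ref{eq:vstar}), $\hat v^T\Sigma\hat v=O_P(\nu_n^2)$. Condition on the first two thirds. With $\Delta_j$ as in Proposition~\ref{prop:g}, we have $Z^\dagger=Z_1-\hat v^TZ-\sum_{j\ne1}\hat v_j\Delta_j(Z_j)$. Hence
\[
E(Z^\dagger\mid Z_1=t)=\hat a\,t+\eta(t),\qquad\eta(t)=-\sum_{j\ne1}\hat v_jE\{\Delta_j(Z_j)\mid Z_1=t\},
\]
where $\hat a=1-(\Sigma\hat v)_1=1+O_P(\nu_n)$. The density of $Z_j$ at $y$ given $Z_1=t$ is $\phi(y)/\phi(t)$ times the $N(\rho_{1j}y,1-\rho_{1j}^2)$ density at $t$. For $|t|\le L$, its $k$th derivative in $t$ is thus at most $C_k\phi(y)$ in absolute value. Since $\hat v$ is independent of the $\Delta_j$ and $\|\hat v\|_1\le C_1$, Proposition~\ref{prop:g} gives, for each $k\ge0$,
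\begin{align}
\sup_{|t|\le L}|\eta^{(k)}(t)|&\le C_k\sum_j|\hat v_j|\int|\Delta_j|\phi=O_P(n^{-1/2}),\label{eq:eta}\\
\sup_{|t|\le L}\Var(Z^\dagger\mid Z_1=t)&\le2\hat v^T\Sigma\hat v+C\sum_j|\hat v_j|\int\Delta_j^2\phi=O_P(\nu_n^2).\nonumber
\end{align}

The regression function $R=\hat ag_1+\eta\circ g_1$ therefore has H\"older norm $O_P(1)$ of order $s+1$. The density of $X_1$ on $[x-1,x+1]$ is bounded above and away from zero. So, with probability tending to one, the windows at $x$ and $x+b$ each contain of order $nh$ points. On the same event the Gram matrices of the rescaled monomials, divided by $nh$, have eigenvalues bounded above and away from zero. By Taylor's formula and the variance bound, the rescaled coefficients have error $O_P\{h^{s+1}+\nu_n(nh)^{-1/2}\}=O_P(h^{s+1})$. The fitted levels and slope thus have error $O_P(h^s)=o_P(n^{-1/2})$.

Fix $b$ and put $D=g_1(x+b)-g_1(x)\in[\delta b,Lb]$. By the mean value theorem and (\ref{eq:eta}), for some $z'\in[z,z+D]$,
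\[
\frac{R'(x)}{R(x+b)-R(x)}=\frac{g_1'(x)}{D}\,\frac{\hat a+\eta'(z)}{\hat a+\eta'(z')}=\frac{g_1'(x)}{D}\{1+b\,O_P(n^{-1/2})\},
\]
with an $O_P$ bound that does not depend on $b$.

Since $K_1\to\infty$, Proposition~\ref{prop:dag} gives $(J_m^{-1})_{11}\to0$ for each $m\ge2$. By the uniform convergence of the series, the terms $m\ge2$ in the expansion of $\hat g_1$ in Theorem~\ref{thm:eff} are together $o_P(n^{-1/2})$. So $\hat g_1$ agrees with the oracle at $x$ and $x+b$ up to $o_P(n^{-1/2})$, and its increment is $D/\mathrm{sd}_1+o_P(n^{-1/2})$. It follows that
\[
\sqrt n\,\{\widehat{g_1'}(x)-g_1'(x)/\mathrm{sd}_1\}=b\,O_P(1)+o_P(1).
\]
By a diagonal argument, the left side is $o_P(1)$ for some $b_n\to0$.

Our estimators of $\beta$, $\tau$, $g_1(x)$ and $g_1'(x)$ now all agree with those of the oracle up to $o_P(n^{-1/2})$. By Theorem~\ref{thm:eff}, $\hat\Psi_1$ differs from the oracle's version by $\Pn\sum_{m\ge2}B_{1m}(J_m^{-1}\ell_m)_p+o_P(n^{-1/2})$. This proves the expansion. If $K_p\to\infty$, the variance of this series tends to zero, by the argument just used for node 1.
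\end{proof}

The number of children required of the cause is sharp, even if $\Sigma$ and all other margins are known.

\begin{proposition}\label{prop:lower}
Let $s>0$, and take any system satisfying (A) and (G) with $g_1(t)=t-x$ and causal effect $\CE(x)$. There is a second system, differing only in $g_1$, such that both satisfy (A) and (S), and under one of them any estimator of the causal effect errs by at least
\[
c\,|\CE(x)|\,\min\{n^{-s/(2s+1)},\ (nN_1)^{-s/(2s+3)}\}
\]
with probability at least $1/4$. Hence, if $K_1=o(n^{3/(2s)})$ and $\CE(x)$ stays away from zero, no estimator is uniformly root-$n$ consistent.
\end{proposition}

\begin{proof}
Let $\chi$ be smooth and supported in $(-1,1)$, with $\chi(0)=0$ and $\chi'(0)=1$. Put $w=\min\{n^{-1/(2s+1)},(nN_1)^{-1/(2s+3)}\}$ and $\kappa(t)=\epsilon w^{s+1}\chi(t/w)$. For a small constant $\epsilon$, the transformation $g_1+\kappa\circ g_1$ satisfies (S). It leaves $z$ unchanged and multiplies the causal effect by $1+\epsilon w^s$. Since $E\{\kappa(Z_1)(\Omega Z)_1\}=E\kappa'(Z_1)$, the Kullback--Leibler divergence per observation is
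\[
E[\kappa'(W)-\log\{1+\kappa'(W)\}]+\tfrac12\Omega_{11}E\kappa(W)^2\le C\epsilon^2(w^{2s+1}+N_1w^{2s+3})\le2C\epsilon^2/n.
\]
For small $\epsilon$, Pinsker's inequality bounds the total variation distance between the two samples by $1/2$. Le Cam's two-point argument (Tsybakov, 2009, Chapter 2) gives the claim.
\end{proof}

For example, if $g_1$ has three bounded derivatives near $x$, then $s=2$ and the threshold is $n^{3/4}$ children.

\section{Conclusion}

We have computed the exact asymptotic cost of unknown margins for the nonparanormal interventional mean, and attained the resulting bound in sparse graphs with $\log p=o(n)$. In the absence of near duplicates, the cost for a margin vanishes exactly when the system predicts that variable with vanishing error. Under the conditions of Theorem~\ref{thm:hub}, the nonlinear causal effect of one hub on another is estimated as accurately as if the normalizing transformations were known. It can therefore be useful to measure the other targets of a regulator even when they have no influence on the response.

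The results are asymptotic. The sequences $M_n$ and $b_n$ come from diagonal arguments, and we have not studied their choice in finite samples. We take the adjustment set as given and do not address its estimation. The gains also rely on the whole system being nonparanormal, and on the hub itself being observed rather than a noisy proxy.

\appendix
\section{Appendix: proof of Proposition~\ref{prop:plug}}

The delta method gives (\ref{eq:plug1}) with the influence function $\{1(Z_1\le z)-\Phi(z)\}/\phi(z)$. Its Hermite series follows from
\begin{equation}\label{eq:ind}
E\{1(W\le t)H_{m+1}(W)\}=-\phi(t)H_m(t)/\sqrt{m+1}.
\end{equation}

For (\ref{eq:plug2}), let $(\mu,\tau)$ range over a compact set on which $0<\tau^2\le2-\delta/2$, and fix $\gamma$ with $1/2<\gamma<1/(2-\delta/2)$. Put $t=\Phi^{-1}(u)$. Let $D(u)$ be either $-\Phi\{(t-\mu)/\tau\}$ or $P(t)\phi_\tau(t-\mu)$, where $P$ is a polynomial whose coefficients are smooth in $(\mu,\tau)$. Apart from the fixed indicator in (\ref{eq:Psi}), the integrands of $\Psi_k$ and $B_{km}$ have the form $D\{F_p(y)\}$. All their derivatives in $(\mu,\tau)$ are of the second kind. Since $d/du=\phi(t)^{-1}d/dt$ and $c\phi(t)/(1+|t|)\le\bar u\le C\phi(t)$, we have
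\[
|D'(u)|\le C\bar u^{\gamma-1},\qquad|D''(u)|\le C\bar u^{\gamma-2}.
\]
Thus $D$ is H\"older of order $\gamma$ on $[0,1]$, and $|D(u)|\le C\bar u^\gamma$ for the second kind. For $1<q<2\gamma$ it follows that
\[
|D(v)-D(u)-D'(u)(v-u)|\le C\bar u^{\gamma-q}|v-u|^q.
\]
To see this, use the bound on $D''$ if $|v-u|\le\bar u/2$, and otherwise use the H\"older bound and the bound on $D'$.

Now take $u=F_p(y)$ and $v=\hat F_p(y)$. By (A), $\int\bar u^\epsilon\,dy\le C_\epsilon$ for every $\epsilon>0$. Since $E|v-u|^q\le(\bar u/n)^{q/2}$, the integrated remainder has mean $O(n^{-q/2})$. Hence
\begin{gather}
\int\{D(\hat F_p)-D(F_p)\}\,dy=\Pn\psi+o_P(n^{-1/2}),\label{eq:lin}\\
\psi=\int D'\{F_p(y)\}\,[1\{Z_p\le g_p(y)\}-F_p(y)]\,dy,\nonumber
\end{gather}
where the last integral is over $0<F_p(y)<1$. Minkowski's inequality gives $\|\psi\|\le C\int\bar u^{\gamma-1/2}dy\le C$. For $\Psi_k$ we have $D'(u)=\partial_\mu^k\phi_\tau(t-\mu)\cdot\{-1/\phi(t)\}$, and (\ref{eq:ind}) gives $\psi=\sum_mB_{km}U_{pm}$.

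Regard the left side of (\ref{eq:lin}) as a function of $(\mu,\tau)$. Its gradient at the true value is $O_P(n^{-1/2})$, by (\ref{eq:lin}) applied to the derivatives of $D$. Its Hessian is uniformly bounded by $C\int(\bar u^\gamma+\bar v^\gamma)\,dy$, which is $O_P(1)$ by Jensen's inequality. Evaluation at $(\hat\mu,\hat\tau)$ therefore changes it by $O_P(1/n)$. This proves (\ref{eq:plug2}). The same bounds show that $\Psi_k$ and $B_{km}$ have bounded derivatives and that $\tilde B_{km}$ is consistent.

Finally, the set of indicators $1(W\le t)$, $t\in[-\infty,\infty]$, is compact in $L^2$. So the norms of their Hermite tails beyond degree $M$ are bounded by some $\epsilon_M\to0$. This gives uniform convergence in (\ref{eq:plug1}). With $\gamma'=\gamma-1/2$, the tail of $\psi$ has norm at most
\[
C\int\bar u^{\gamma-1}\min(\bar u^{1/2},\epsilon_M)\,dy\le C\epsilon_M^{\gamma'}\int\bar u^{\gamma'/2}\,dy,
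\]
which also tends to zero uniformly. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. \emph{J. Amer. Statist. Assoc.} 80, 580--598.
\item Carleman, T. (1921). Zur Theorie der linearen Integralgleichungen. \emph{Math. Z.} 9, 196--217.
\item Chakraborty, S. and Dunson, D. (2026). Factor-assisted density estimation: when ambient dimension enables oracle rates. arXiv:2610.20944.
\item Chen, X., Fan, Y. and Tsyrennikov, V. (2006). Efficient estimation of semiparametric multivariate copula models. \emph{J. Amer. Statist. Assoc.} 101, 1228--1240.
\item Guo, F. R., Perkovi\'c, E. and Rotnitzky, A. (2023). Variable elimination, graph reduction and the efficient g-formula. \emph{Biometrika} 110, 739--761.
\item Harris, N. and Drton, M. (2013). PC algorithm for nonparanormal graphical models. \emph{J. Mach. Learn. Res.} 14, 3365--3383.
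\item Hoff, P. D., Niu, X. and Wellner, J. A. (2014). Information bounds for Gaussian copulas. \emph{Bernoulli} 20, 604--622.
\item Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. \emph{Bernoulli} 3, 55--77.
\item Leluc, R., Portier, F. and Segers, J. (2021). Control variate selection for Monte Carlo integration. \emph{Stat. Comput.} 31, 50.
\item Liu, H., Lafferty, J. and Wasserman, L. (2009). The nonparanormal: semiparametric estimation of high dimensional undirected graphs. \emph{J. Mach. Learn. Res.} 10, 2295--2328.
\item Maathuis, M. H., Kalisch, M. and B\"uhlmann, P. (2009). Estimating high-dimensional intervention effects from observational data. \emph{Ann. Statist.} 37, 3133--3164.
\item Mahmoudi, S. M. and Wit, E. (2016). Estimating causal effects from nonparanormal observational data. arXiv:1611.08145.
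\item Nandy, P., Maathuis, M. H. and Richardson, T. S. (2017). Estimating the effect of joint interventions from observational data in sparse high-dimensional settings. \emph{Ann. Statist.} 45, 647--674.
\item Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.
\item Ruymgaart, F. H., Shorack, G. R. and van Zwet, W. R. (1972). Asymptotic normality of nonparametric tests for independence. \emph{Ann. Math. Statist.} 43, 1122--1135.
\item Segers, J., van den Akker, R. and Werker, B. J. M. (2014). Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. \emph{Ann. Statist.} 42, 1911--1940.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Zhang, Y. and Chen, Y.-C. (2025). Doubly robust inference on causal derivative effects for continuous treatments. arXiv:2501.06969.
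\item Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.
\end{list}

\end{document}
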